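\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[sort,numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Katt}{K_{\mathrm{att}}}
\newcommand{\Krelu}{K_{\mathrm{relu}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Renormalized Layer Pruning:\\ An Exponential Gap Between Attention and ReLU Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Deep residual networks are often shortened by deleting whole layers. The cheapest repair is to multiply the $k$ layers that survive out of $N$ by $N/k$. We ask how large $k$ must be to preserve the network to error $\eps$ on every input, for layers of bounded spectral norm in dimension $d$. For linear layers, and for attention layers with bounded logits and boundedly many heads, the answer is $\Theta(\eps^{-2}\log d)$ when $\eps\ge d^{-1/16}$, at any depth and prompt length. For ReLU layers it is $d^{1-o(1)}\eps^{-2}$ when $\eps$ is polynomially small. Our main theorem shows that ReLU layers resist pruning at constant error as well. There are networks of depth $\exp((\log d)^{1/4-o(1)})$ in which, whichever layers are deleted, every rescaling of the others is asymptotically no better than no rescaling. Thus the matrix Khintchine inequality has no analogue for ReLU layers, even with polylogarithmic loss.
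\end{abstract}

\section{Introduction}

Deleting layers is one of the simplest ways to make a large residual network cheaper \cite{gromov,he}. Rawson \cite{rawson} proposed to repair a pruned network by a single multiplication: if $M$ of $N$ terms are removed, scale the others by $N/(N-M)$. He proved that this works for a sum of nearly equal features. Stochastic depth \cite{huang} uses the same kind of factor for layers. We study when this repair preserves a deep network on every input, which is the natural guarantee for a method that sees no data.

For a fixed input, or on average over data, residual networks obey Monte Carlo estimates of order about $k^{-1/2}$ \cite{emw,chaintron}. Recent compression theorems remove weights or neurons rather than layers \cite{elcheairi,koyuncu,wang}. Uniform estimates are known for linear maps. There, matrix concentration shows that $O(\eps^{-2}\log d)$ sampled terms approximate an average or a time-ordered unitary product \cite{tropp,chen}, and a logarithm is needed \cite{ivanov}. A ReLU layer is two matrices with a coordinatewise contraction between them, so one might expect the same bound. We prove that the bound extends to softmax attention and fails for ReLU layers by an exponential margin. Experiments also find attention layers easier to delete than feed-forward layers \cite{he}, although our worst-case theorems make no claim about particular trained models.

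Our lower bounds start from locally decodable codes. Bri\"et, Naor and Regev \cite{bnr} and Bri\"et, Dvir and Gopi \cite{bdg} showed that such codes obstruct concentration of random multilinear forms and smooth functions. At constant error that approach needs a constant number of queries, and matching vector codes \cite{efremenko} then give only $\exp((\log\log d)^{O(1)})$ layers. The new step is to use a code with many queries, turn the decoded bit into a tiny change in the entropy of the squared preactivations, and amplify this change by tensor powers until one bias detects it. Reading a Reed--Muller codeword from a unit vector by a nonlinear operation appears in Aaronson's work on quantum advice \cite{aaronson}. Amplifying an entropy gap by repetition is standard in statistical zero knowledge \cite{gv}.

Section 2 states the method and the theorems. Section 3 gives small exact examples, and Section 4 says what is left open. The proofs are in the appendix.

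\section{Method and Theoretic Results}

We write $|x|$ for the Euclidean norm and $\|A\|$ for the spectral norm. A prompt is a sequence $X=(x_1,\dots,x_n)$ of tokens in $\R^d$, $d\ge2$, of any length, and $|X|=\max_i|x_i|$. Given layers $F_1,\dots,F_L$ and $a\in\R^L$, define
\[
X_0=X,\qquad X_l=X_{l-1}+a_lF_l(X_{l-1}),\qquad \Phi_a(X)=X_L .
\]
The unpruned network $\Phi$ has $a_l=1/L$ for all $l$. The error of $\Phi_a$ is
\[
\|\Phi-\Phi_a\|_\infty=\sup_{|X|\le1}|\Phi(X)-\Phi_a(X)| ,
\]
where the supremum includes all prompt lengths.

Fix $R\ge1$ and let $\sigma(t)=\max(t,0)$. Each layer is of one of two types. A \emph{ReLU layer}, of any width, is
\[
F(X)_i=U\sigma(Wx_i+\beta),\qquad \|U\|,\ \|W\|,\ |\sigma(\beta)|\le R .
\]
An \emph{attention layer} is
\[
F(X)_i=\sum_h\frac{\sum_{u\in J_i}e^{\ip{x_i}{A_hx_u}}\,V_hx_u}{\sum_{u\in J_i}e^{\ip{x_i}{A_hx_u}}},
\qquad \max_h\|A_h\|\le R,\quad \sum_h\|V_h\|\le R .
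\]
Here $J_i=\{1,\dots,n\}$ in all layers, or $J_i=\{1,\dots,i\}$ in all layers. On one token an attention layer is a linear map. Throughout, $C$ and $c$ are positive constants that depend only on $R$.

Algo.~\ref{algo} applies the factor of \cite{rawson} to a set of layers. The other layers are left alone.

\begin{center}
\begin{minipage}{.8\linewidth}
\begin{algorithm}[H]
\caption{Renormalized Layer Pruning}
\label{algo}
\textbf{Input:}\\
\quad $\Phi$ : residual network of depth $L$\\
\quad $\mathcal P$ : set of $N$ layers that may be deleted\\
\quad $k\in\{1,\dots,N\}$ : number of them to keep\\
\textbf{Output:}\\
\quad $\widehat\Phi$ : network with $M=N-k$ fewer layers\\
\textbf{Begin:}\\
\quad draw a uniformly random $k$-element subset $S$ of $\mathcal P$\\
\quad delete the layers in $\mathcal P\setminus S$\\
\quad multiply the layers in $S$ by $N/k$
\end{algorithm}
\end{minipage}
\end{center}

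\begin{theorem}\label{thm:upper}
The following bounds hold at every depth $L$.

(a) If $\mathcal P$ consists of attention layers, then
\[
\E\|\Phi-\widehat\Phi\|_\infty\le C\sqrt{\frac{\log d}{k}} .
\]

(b) If $\mathcal P$ consists of ReLU layers, then
\[
\E\|\Phi-\widehat\Phi\|_\infty\le C\min\left\{\Big(\frac dk\Big)^{1/2},\ \Big(\frac{d}{k\log d}\Big)^{1/5}\right\}.
\]
\end{theorem}

So renormalization preserves attention layers as soon as $k\gg\log d$, whatever fraction is deleted. Our main theorem shows that for ReLU layers it can gain nothing at depths beyond every power of $\log d$.

\begin{theorem}\label{thm:main}
Let $0<\delta<1/2$, let $d$ be large enough in terms of $\delta$, and let
\[
L\le\exp\left(c\sqrt\delta\,\Big(\frac{\log d}{\log\log d}\Big)^{1/4}\right).
\]
There is a network of $L$ ReLU layers, with $R=1$ and widths at most $d$, with the following property. Delete any $M$ of its layers. If the others are not rescaled, the error is at most $\frac12\cdot\frac ML$. If each of the others is multiplied by an arbitrary real number, the error is still at least
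\[
\Big(\frac12-\delta\Big)\frac ML .
\]
\end{theorem}

The layers are built from maps $G_i(x)=W_i^T\sigma(W_ix-\theta\mathbf 1)$, where $W_i$ is an isometry and $\theta$ is one common bias. For every subset of the layers there is a unit vector $x$ with $G_i(x)\approx x/2$ on the subset and $G_i(x)\approx0$ off it. Hence $\sup_{|x|\le1}|\sum_i\pm G_i(x)|\ge(1/4-\delta/2)L$ for every choice of signs. For linear contractions, random signs give $\sqrt{2L\log 2d}$.

Next we show that Algo.~\ref{algo} is close to optimal, even against methods that choose the surviving layers and fit a separate scalar for each. Let $\Katt(d,\eps)$ be the least $k$ such that every network of attention layers in dimension $d$ admits $a\in\R^L$ with $\|a\|_0\le k$ and $\|\Phi-\Phi_a\|_\infty\le\eps$. Define $\Krelu(d,\eps)$ in the same way for ReLU layers.

\begin{theorem}\label{thm:sharp}
(a) If $d^{-1/16}\le\eps\le1/4$, then
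\[
c\,\eps^{-2}\log d\le\Katt(d,\eps)\le C\eps^{-2}\log d .
\]

(b) Let $A>3$ and let $d$ be large enough in terms of $A$. If $d^{-A}\le\eps\le(\log d)^{-A}$, then
\[
\eps^{-2}d^{\,1-3/A}\le\Krelu(d,\eps)\le C\eps^{-2}d .
\]
The upper bounds are attained by Algo.~\ref{algo}. The lower bounds use $R=1$ and widths at most $d$.
\end{theorem}

In particular $\Krelu(d,\eps)=d^{1-o(1)}\eps^{-2}$ whenever $d^{-O(1)}\le\eps\le(\log d)^{-\omega(1)}$. For fixed $\eps<1/2$, Theorems \ref{thm:upper} and \ref{thm:main} give
\begin{equation}\label{eq:gap}
\exp\big((\log d)^{1/4-o(1)}\big)\le\Krelu(d,\eps)\le O_\eps(d/\log d).
\end{equation}
We do not determine the true order in \eqref{eq:gap}. Whatever it is, a random mask and one scalar attain it, in the following sense.

\begin{theorem}\label{thm:opt}
Let $0<\eps<1$. If $\mathcal P$ consists of ReLU layers and $k\ge C\eps^{-3}\Krelu(2d,c\eps)$, then Algo.~\ref{algo} has $\E\|\Phi-\widehat\Phi\|_\infty\le\eps$.
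\end{theorem}

\section{Explicit Examples}

Theorem \ref{thm:main} needs very large $d$, but the smallest case of its construction is exact and has realistic size. Take $q=4$ in Lemma \ref{lem:code} of the appendix. It encodes $b\in\{\pm1\}^L$, where $L=\binom{v+3}{3}$, as $y(b)\in\{\pm1\}^D$, where $D=4^{v+1}$. For each $i$ the coordinates split into quadruples, and the product of $y(b)$ over each quadruple is $b_i$.

Let $W_i$ apply to each quadruple the eight vectors $w/\sqrt8$ with $w\in\{\pm1\}^4$ and $w_1w_2w_3w_4=1$. This is a $2D\times D$ isometry. Put $x_b=y(b)/\sqrt D$ and $\theta=(2D)^{-1/2}$. If $b_i=-1$, every entry of $W_ix_b$ is $\pm\theta$. If $b_i=1$, every entry is $0$ or $\pm2\theta$. Therefore
\[
W_i^T\sigma(W_ix_b-\theta\mathbf 1)=
\begin{cases}x_b/4,&b_i=1,\\ 0,&b_i=-1.\end{cases}
\]
Let the layers read the first half of a stream of dimension $d=2D$ and write to the second half. Given any mask, set $b_i=1$ exactly on the deleted layers. On the input $(x_b,0)$ every surviving layer is silent, so the error is $M/(4L)$ under every rescaling.

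Linear maps with the same displayed property would have $2^L$ joint eigenvectors with distinct eigenvalue patterns. These are linearly independent, so $L\le\log_2D$. Table \ref{tab} compares the two counts.

\begin{table}[h]
\centering
\begin{tabular}{lrrrr}
\toprule
Dimension and width $d$ & 512 & 2048 & 8192 & 32768\\
\midrule
ReLU layers in the example & 20 & 35 & 56 & 84\\
Most linear layers with the same property & 8 & 10 & 12 & 14\\
\bottomrule
\end{tabular}
\caption{Number of layers that the input can switch on and off independently.}
\label{tab}
\end{table}

\section{Conclusion}

Whether renormalization repairs a shortened network depends on the type of layer removed. Logarithmically many attention layers suffice. ReLU layers must be kept in nearly linear number at small error, and in more than polylogarithmic number at constant error. In the worst case, little is gained by choosing the mask carefully or by fitting one scalar per layer.

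The gap in \eqref{eq:gap} remains open. An upper bound of $d^{o(1)}$ for every fixed $\eps$ would imply that binary linear locally decodable codes with constantly many queries have superpolynomial length, which to our knowledge is unproved; see the remark after the proof of Theorem \ref{thm:sharp}. Our constants also grow very quickly with $R$. So Theorem \ref{thm:upper}(a) does not address large attention logits, or many heads that each have norm of order one.

\appendix

\section{Appendix}

\subsection{Upper bounds}

Let $r_j,r_j'$ be independent random signs and $\mathbf r_j$ independent vectors of random signs. We use three known inequalities. L\'evy's inequality gives $\E\max_t\|\sum_{j\le t}g_j\|\le2\E\|\sum_jg_j\|$ for independent symmetric $g_j$ in a normed space. The matrix Khintchine inequality \cite{tropp} gives $\E\|\sum_jr_jA_j\|\le(2\log(2d)\sum_j\|A_j\|^2)^{1/2}$ for $d\times d$ matrices. Maurer's inequality \cite{maurer} says that if $|\psi_j(z)-\psi_j(z')|\le|\phi_j(z)-\phi_j(z')|$ for real functions $\psi_j$ and vector functions $\phi_j$, then
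\begin{equation}\label{eq:maurer}
\E\sup_z\sum_jr_j\psi_j(z)\le\sqrt2\,\E\sup_z\sum_j\ip{\mathbf r_j}{\phi_j(z)} .
\end{equation}

Every layer satisfies $|F(X)|\le R^2(1+|X|)$. The coefficients of $\Phi$, and those of $\widehat\Phi$, are nonnegative with sum one. So when $|X|\le1$, all states of both networks have norm at most $\rho=2e^{R^2}$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence there is $\lambda=\lambda(R)$ such that every layer is bounded by $\lambda$ and $\lambda$-Lipschitz on $\{|X|\le\rho\}$. Below, $X_l$ is always a state of the unpruned network, and $|X_l-X_{l'}|\le\lambda|l-l'|/L$.

\begin{lemma}\label{lem:red}
We have $\E\|\Phi-\widehat\Phi\|_\infty\le 4e^\lambda\mathcal R/k$, where
\[
\mathcal R=\max_{l_1\le\dots\le l_k\in\mathcal P}\ \E\sup_{|X|\le1}\Big|\sum_{j=1}^kr_jF_{l_j}(X_{l_j-1})\Big| .
\]
\end{lemma}

\begin{proof}
Let $\hat a_l$ and $\widehat X_l$ be the coefficients and states of $\widehat\Phi$. Then
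\[
\widehat X_t-X_t=\sum_{l\le t}\Big(\hat a_l-\frac1L\Big)F_l(X_{l-1})+\sum_{l\le t}\hat a_l\big(F_l(\widehat X_{l-1})-F_l(X_{l-1})\big).
\]
Let $\Delta$ be the supremum over $t$ and $X$ of the norm of the first sum. Induction gives $|\widehat X_t-X_t|\le\Delta\prod_{l\le t}(1+\lambda\hat a_l)\le e^\lambda\Delta$.

Regard $v_l(t,X)=1_{l\le t}F_l(X_{l-1})$ as a vector with the supremum norm. Then
\[
\Delta=\frac NL\Big\|\frac1k\sum_{l\in S}v_l-\frac1N\sum_{l\in\mathcal P}v_l\Big\| .
\]
Sampling with replacement can only increase the mean of a convex function of the sum (\cite[Theorem 4]{hoeffding}, whose proof applies to vectors). Symmetrization then gives $\E\Delta\le\frac2k\E\|\sum_jr_jv_{l_j}\|$ with independent uniform $l_j\in\mathcal P$. Condition on the $l_j$ and sort them. The supremum over $t$ is now at most a maximum over partial sums, and L\'evy's inequality removes it at the cost of a factor $2$.
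\end{proof}

The states move from layer to layer. We handle this in two ways. First, suppose that $z_1,\dots,z_k$ range over sequences in a normed space with $\|z_k\|+\sum_j\|z_{j+1}-z_j\|\le B$. For independent symmetric linear functionals $g_j$, summation by parts and L\'evy's inequality give
\begin{equation}\label{eq:parts}
\E\sup_z\sum_jg_j(z_j)\le2B\,\E\Big\|\sum_jg_j\Big\| .
\end{equation}
Second, let $0<\delta\le1$ and $J=\lceil1/\delta\rceil$. Split the layers into $J$ intervals, on each of which the state moves by at most $\lambda\delta$, and replace the state on each interval by its first value. Suppose that $\omega$ is concave and $\E\sup_{|x|\le\rho}|\sum_{j\le n}r_jF_j(x)|\le\omega(n)$ for all $n\ge0$ and all ReLU layers $F_j$. If $\mathcal P$ consists of ReLU layers, we get
\begin{equation}\label{eq:windows}
\mathcal R\le\lambda^2\delta k+J\,\omega(k/J).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
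Fix $l_1\le\dots\le l_k$ and let $x_u^j$ be token $u$ of $X_{l_j-1}$. Then $|x^j_u|\le\rho$ and $\sum_j|x_u^{j+1}-x_u^j|\le\lambda$. Write the norm in $\mathcal R$ as a supremum over positions $i$ and unit vectors $p$.

(a) An attention layer is a convex combination of single heads with $\|A\|,\|V\|\le R$. By Jensen's inequality, with the states held fixed, we may assume that the $j$th term is one head $(A_j,V_j)$. Put
\[
s_{ju}=\ip{x_i^j}{A_jx_u^j},\qquad v_{ju}=\ip{p}{V_jx_u^j}.
\]
These numbers are bounded by $C$. The $j$th term is $P_j/Z_j$, where $P_j$ and $Z_j$ are the averages over $u\in J_i$ of $e^{s_{ju}}v_{ju}$ and $e^{s_{ju}}$. Since $Z_j\ge c$ and $|P_j|\le C$, the quotient is $C$-Lipschitz in $(P_j,Z_j)$. Apply \eqref{eq:maurer}, and then bound the average over $u$ by a supremum:
\[
\E\sup_{X,i,p}\sum_jr_j\frac{P_j}{Z_j}
\le C\,\E\sup_{X,i,p,u}\sum_jr_je^{s_{ju}}v_{ju}+C\,\E\sup_{X,i,u}\sum_jr_j'e^{s_{ju}} .
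\]
A second use of \eqref{eq:maurer} bounds the right side by $C\,\E\sup\sum_jr_js_{ju}+C\,\E\sup\sum_jr_jv_{ju}$. As sequences in $j$, the matrices $x_i^j(x_u^j)^T$ and $p(x_u^j)^T$ have size and total variation at most $C$ in nuclear norm. So \eqref{eq:parts} and the matrix Khintchine inequality give
\[
\mathcal R\le C\,\E\Big\|\sum_jr_jA_j\Big\|+C\,\E\Big\|\sum_jr_jV_j\Big\|\le C\sqrt{k\log d}.
\]
Lemma \ref{lem:red} finishes this part.

(b) The $j$th term is $\ip{U_j^Tp}{\sigma(W_jx_i^j+\beta_j)}$. It is $C$-Lipschitz in the bounded pair $(U_j^Tp,W_jx_i^j)$. By \eqref{eq:maurer} and \eqref{eq:parts},
\[
\mathcal R\le C\,\E\Big|\sum_jU_j\mathbf r_j\Big|+C\,\E\Big|\sum_jW_j^T\mathbf r_j\Big|\le C\sqrt{kd},
\]
because each of these matrices has Frobenius norm at most $R\sqrt d$. This is the first bound.

For the second bound we estimate a layer from a very noisy copy of its input. Removing Gaussian noise from an approximation of a nonsmooth function is an idea from \cite{lns}. Fix an even function $\varphi$ whose Fourier transform is real, smooth, supported in $[-1,1]$, and equal to $1$ at $0$. Let $\tau^2=\frac18\log d$ and define $\varphi_\tau$ by $\widehat\varphi_\tau(\xi)=\widehat\varphi(\xi)e^{\tau^2\xi^2/2}$. Then $\varphi_\tau*N(0,\tau^2)=\varphi$. Bounding four derivatives of $\widehat\varphi_\tau$ gives
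\[
\int(1+|t|)|\varphi_\tau(t)|\,dt\le Ce^{\tau^2}=Cd^{1/8}=:\Lambda .
\]
Let $0<\delta\le1$ and let $F$ be a ReLU layer. For the neuron with input weights $w$, put $h=\delta|w|/\sqrt d$ and replace $\sigma(z)$ by $\int\sigma(z-ht)\varphi_\tau(t)\,dt$. This function is $\Lambda$-Lipschitz and within $\Lambda h$ of $\sigma$. The sum of $h^2$ over neurons is at most $R^2\delta^2$. So the new layer $\widetilde F$ is $C\Lambda$-Lipschitz, with $|\widetilde F(0)|\le C\Lambda$.

For $|x|\le\rho$ and $|p|\le1$, draw $(x',p')$ from the Gaussian law $\nu_{x,p}$ with mean $(x,p)$ and covariance $(\tau^2\delta^2/d)I$. A neuron with preactivation $z$ at $x$ now has mean output $\int\sigma(z-ht)\varphi(t)\,dt$, which is within $Ch$ of $\sigma(z)$. Hence $|\E\widetilde F(x')-F(x)|\le C\delta$. By the Gaussian Poincar\'e inequality,
\[
\operatorname{Var}\ip{p'}{\widetilde F(x')}
=\operatorname{Var}\ip{p}{\widetilde F(x')}+\frac{\tau^2\delta^2}{d}\,\E|\widetilde F(x')|^2
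\le\frac{C\Lambda^2\tau^2(1+\tau^2)}{d}\,\delta^2\le C\delta^2 .
\]
Let $f(x',p')$ be $\ip{p'}{\widetilde F(x')}$ clipped to $[-\lambda,\lambda]$. Clipping does not increase the distance to $\ip p{F(x)}$. Thus $|\int f\,d\nu_{x,p}-\ip p{F(x)}|\le C\delta$ for all such $x$ and $p$.

Take layers $F_1,\dots,F_n$ and their functions $f_j$. The relative entropy of $\nu_{x,p}$ with respect to $\nu_{0,0}$ is at most $H=Cd/(\delta^2\log d)$. For $t>0$, the Gibbs variational principle and Jensen's inequality give
\[
t\,\E\sup_{x,p}\sum_jr_j\int f_j\,d\nu_{x,p}\le H+\E\log\int e^{t\sum_jr_jf_j}\,d\nu_{0,0}\le H+\frac{t^2\lambda^2n}2 .
\]
Optimizing $t$, we may take $\omega(n)=C\delta n+C\sqrt{nH}$ in \eqref{eq:windows}. Lemma \ref{lem:red} then bounds the expected error by $C\delta+C\sqrt{d/(\delta^3k\log d)}$. Choose $\delta=(d/(k\log d))^{1/5}$. If this exceeds $1$, use the trivial bound $2\rho$ instead.
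\end{proof}

\subsection{Lower bounds}

All our examples have the following form. Given maps $G_l:\R^{d_1}\to\R^{d_2}$ with $d_1+d_2\le d$, layer $l$ applies $G_l$ to the first $d_1$ coordinates $x$ of a token and writes to the next $d_2$ coordinates. No layer changes $x$. So on one token, for every real vector $a$,
\begin{equation}\label{eq:add}
\Phi-\Phi_a=\sum_l\Delta_lG_l(x),\qquad\Delta_l=\frac1L-a_l .
\end{equation}
For ReLU layers this holds for each token of any prompt.

We need the standard local decoding of Reed--Muller codes along lines \cite{yekhanin}. We write $\Tr$ for the trace from a finite field of characteristic two onto $\F_2$.

\begin{lemma}\label{lem:code}
Let $q\ge2$ be a power of two, let $v\ge1$, and put $D=q^{v+1}$ and $m=\binom{q-1+v}{v}$. There are a map $y:\{\pm1\}^m\to\{\pm1\}^D$ and partitions $\Pi_1,\dots,\Pi_m$ of the $D$ coordinates into sets of size $q$ such that
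\[
\prod_{u\in\ell}y(b)_u=b_i\qquad\text{for all $b$, all $i$, and all $\ell\in\Pi_i$.}
\]
\end{lemma}

\begin{proof}
Polynomials of degree at most $q-1$ give an $m$-dimensional space of functions on $\F_q^v$. So there are points $g_1,\dots,g_m$ at which their values can be prescribed freely. Given $b$, choose such a polynomial $P_0$ with $(-1)^{\Tr P_0(g_i)}=b_i$. Let $P$ be the homogeneous polynomial of degree $q-1$ in $v+1$ variables with $P(1,g)=P_0(g)$. Set $y(b)_u=(-1)^{\Tr P(u)}$ for $u\in\F_q^{v+1}$, and let $\Pi_i$ consist of the lines with direction $(1,g_i)$.

The coefficient of $t^{q-1}$ in $P(u+t(1,g_i))$ is $P_0(g_i)$. The sum of $t^e$ over $t\in\F_q$ is $0$ for $0\le e<q-1$ and $1$ for $e=q-1$. So $P$ sums to $P_0(g_i)$ on each line of $\Pi_i$. Now take traces.
\end{proof}

The next lemma shows that the parity of $q$ signs changes the entropy of their sum by a polynomially small amount, rather than an exponentially small one. We use the convention $0\log0=0$.

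\begin{lemma}\label{lem:gap}
Let $q\ge4$ be divisible by $4$. Put $Y=q^{-1/2}\sum_{u\le q}r_u$ and $\zeta=\prod_{u\le q}r_u$. Then
\[
\E\big[\zeta\,Y^2\log|Y|\big]=\frac2q\int_0^\infty\frac{\sin^qt}{t^3}\,dt\ge\frac14q^{-3/2}.
\]
\end{lemma}

\begin{proof}
For real $s$ define the absolutely convergent integral
\[
I(s)=\int_0^\infty\Big(\cos(ts)-1+\frac{t^2s^2}2\,1_{t\le1}\Big)\frac{dt}{t^3}.
\]
Rescaling $t$ by $|s|$ gives $I(s)=s^2I(1)+\frac12s^2\log|s|$. Let $S=\sqrt q\,Y$. The parity $\zeta$ is orthogonal to $1$ and to $S^2$, and $\E[\zeta e^{\mathrm itS}]=(\mathrm i\sin t)^q=\sin^qt$. Therefore
\[
\frac q2\,\E\big[\zeta\,Y^2\log|Y|\big]=\frac12\,\E\big[\zeta\,S^2\log|S|\big]=\E[\zeta I(S)]=\int_0^\infty\frac{\sin^qt}{t^3}\,dt .
\]
The integrand is nonnegative. On $[\pi/2-q^{-1/2},\pi/2]$ we have $\sin^qt\ge(1-\frac1{2q})^q\ge\frac12$ and $t^{-3}\ge\frac14$. So the integral is at least $\frac18q^{-1/2}$.
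\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $q$ be the largest power of two with $q^4\le2^{-11}\delta^2\log d/\log\log d$, and let $T=\lceil2^{10}q^3/\delta^2\rceil$. For large $d$ we have $q\ge4$ and $\log(2q)\le\log\log d$. Hence
\begin{equation}\label{eq:size}
(2q)^{qT}\le d .
\end{equation}
Apply Lemma \ref{lem:code} with $v=q-1$. Then $D=q^q$ and $m\ge2^{q-1}$, so $m\ge L$ if $c$ is small enough. Put $\xi_b=y(b)/\sqrt D$.

\emph{Step 1: a small entropy gap.} Let $\mathcal E$ be the set of $w\in\{\pm1\}^q$ with $\prod_uw_u=1$. It is closed under negation, and $\sum_{w\in\mathcal E}ww^T=2^{q-1}I$. Let $B_i$ have one row for each pair $(\ell,w)\in\Pi_i\times\mathcal E$, equal to $2^{-(q-1)/2}w$ on $\ell$ and to zero elsewhere. Then $B_i^TB_i=I$, and $B_i$ has $n_0=2^{q-1}D/q$ rows. The entries of $B_i\xi_b$ are
\[
n_0^{-1/2}\cdot q^{-1/2}\sum_{u\in\ell}w_u\,y(b)_u .
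\]
For fixed $\ell$ and uniform $w$, the signs $w_uy(b)_u$ are uniform subject to having product $b_i$.

Choose an entry of the unit vector $B_i\xi_b$ with probability equal to its square, and multiply it by $\sqrt{n_0}$. By the last paragraph, the result is distributed as the variable $Y$ of Lemma \ref{lem:gap} under the density $(1+b_i\zeta)Y^2$. This law depends only on $b_i$. Let $\mu_+$ and $\mu_-$ be the means of $\log|Y|$ under the laws for $b_i=1$ and $b_i=-1$. Lemma \ref{lem:gap} gives
\[
g:=\mu_+-\mu_-=2\,\E\big[\zeta\,Y^2\log|Y|\big]\ge\tfrac12q^{-3/2}.
\]
Under either law, the variance of $\log|Y|$ is at most $2\E[Y^2\log^2|Y|]\le2(1+\E Y^4)\le8$.

\emph{Step 2: amplification.} Define
\[
W_i=B_i^{\otimes T},\qquad x_b=\xi_b^{\otimes T},\qquad\theta=n_0^{-T/2}e^{T(\mu_++\mu_-)/2}.
\]
Each $W_i$ is an isometry, so $z=W_ix_b=(B_i\xi_b)^{\otimes T}$ is a unit vector. Choose an index $j$ with probability $z_j^2$. Its $T$ components are independent. So $\log(|z_j|/\theta)$ has mean $b_iTg/2$ and variance at most $8T$. By Chebyshev's inequality,
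\begin{equation}\label{eq:cheb}
b_i\log(|z_j|/\theta)\ge Tg/4
\end{equation}
except with probability $128/(Tg^2)\le\delta^2/2$. In other words, the entries that violate \eqref{eq:cheb} have squares summing to at most $\delta^2/2$.

\emph{Step 3: the layers.} Let $G_i(x)=W_i^T\sigma(W_ix-\theta\mathbf 1)$, and let $\eta(t)=\sigma(t-\theta)-\sigma(-t-\theta)$ be the soft threshold. The rows of $W_i$ come in opposite pairs, obtained by negating the first tensor factor. Hence
\[
G_i(x)=\tfrac12W_i^T\eta(W_ix),\qquad|G_i(x)|\le\tfrac12|x| .
\]
If $b_i=-1$, then $\eta$ vanishes on the entries that satisfy \eqref{eq:cheb}, so $|\eta(z)|^2\le\delta^2/2$. If $b_i=1$, then
\[
|z-\eta(z)|^2=\sum_j\min(z_j^2,\theta^2)\le\frac{\delta^2}2+e^{-Tg/2}\le\delta^2,
\]
since $Tg/2\ge256/\delta^2$. As $W_i^Tz=x_b$, in both cases
\begin{equation}\label{eq:switch}
\big|G_i(x_b)-\tfrac12\,1_{b_i=1}\,x_b\big|\le\delta/2 .
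\end{equation}

\emph{Step 4: pruning.} Form the network \eqref{eq:add} from $G_1,\dots,G_L$. Its layers have $R=1$. By \eqref{eq:size}, the dimension $2D^T$ and the width $n_0^T$ are at most $d$. Deleting $M$ layers without rescaling costs at most $M/(2L)$, because $|G_i(x)|\le\frac12$ on the unit ball.

Now let $a$ be any vector that vanishes on $M$ layers. Let $\Delta^+$ and $\Delta^-$ be the sums of the positive and negative parts of the $\Delta_i$, and let $\Delta^*$ be the larger sum. Then $\Delta^*\ge\Delta^+\ge M/L$. Set $b_i=1$ exactly at the indices that contribute to $\Delta^*$. By \eqref{eq:switch},
\[
\Big|\sum_i\Delta_iG_i(x_b)\Big|\ge\frac{\Delta^*}2-\frac\delta2(\Delta^++\Delta^-)\ge\Big(\frac12-\delta\Big)\frac ML .\qedhere
\]
\end{proof}

To obtain the factor $\eps^{-2}$ in Theorem \ref{thm:sharp} we use four-wise independent signs. Given $s\ge1$, fix a field $\F$ of characteristic two with $s<|\F|\le2s$, and let $t$ range over $s$ of its elements. For a seed $\alpha\in\F^4$ put
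\[
\chi_t(\alpha)=(-1)^{\Tr(\alpha_0+\alpha_1t+\alpha_2t^2+\alpha_3t^3)} .
\]
For a uniform seed these signs are unbiased and four-wise independent. Each is the parity of a subset of the at most $4\log_2(2s)$ bits of the seed.

\begin{lemma}\label{lem:eps}
Form the network \eqref{eq:add} from $L=ms$ maps $G_{it}$, where $1\le i\le m$. Suppose that for every $b\in\{\pm1\}^m$ and every seed $\alpha$ there are $x,x',p$ of norm at most one with
\[
\ip p{G_{it}(x)-G_{it}(x')}=2\gamma\,b_i\chi_t(\alpha)\qquad\text{for all $i$ and $t$.}
\]
Then $\|\Phi-\Phi_a\|_\infty\ge\gamma/\sqrt{12s}$ whenever $\|a\|_0\le L/2$.
\end{lemma}

\begin{proof}
Put $Z_i=\sum_t\Delta_{it}\chi_t(\alpha)$. Taking $b_i$ to be the sign of $Z_i$ shows that the error is at least $\gamma\sum_i|Z_i|$ for every $\alpha$. For uniform $\alpha$ we have $\E Z_i^4\le3(\E Z_i^2)^2$, so H\"older's inequality gives $\E|Z_i|\ge(\sum_t\Delta_{it}^2/3)^{1/2}$. Suppose that $n_i$ of the layers $(i,t)$ are deleted. Then $\E|Z_i|\ge\sqrt{n_i/3}/L\ge n_i/(L\sqrt{3s})$. Finally $\sum_in_i\ge L/2$.
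\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The upper bounds follow from Theorem \ref{thm:upper}.

(a) Take $m=\lfloor\frac12\log_2d\rfloor$ and $s=\lfloor(4\eps)^{-2}\rfloor$. There are at most $2^m(2s)^4\le d/2$ pairs $(b,\alpha)$. Let $G_{it}$ be the diagonal matrix indexed by these pairs, with entries $b_i\chi_t(\alpha)$. On one token it is computed by a single attention head. Lemma \ref{lem:eps} applies with $\gamma=1$, taking $p=x=-x'$ to be the basis vector of $(b,\alpha)$. Since $1/\sqrt{12s}>\eps$, we get $\Katt(d,\eps)>ms/2\ge c\,\eps^{-2}\log d$.

(b) Let $q$ be the largest power of two with $q\le\frac18(\log d)^{A/2}$, and let $v$ be the largest integer with $3q^{v+1}\le d$. Then $q^v=d^{1-o(1)}$. Also $v\le\log d/\log q$, so $v^v\le d^{2/A+o(1)}$. Lemma \ref{lem:code} gives a code with
\[
m\ge(q/v)^v\ge d^{\,1-2/A-o(1)} .
\]
Let $s=\lfloor(64q^2\eps)^{-2}\rfloor$. Then $s\ge1$ and $s=d^{-o(1)}\eps^{-2}$. A seed has $O(A\log d)$ bits, which is at most $q$ for large $d$.

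Write $y(b)$ as $D$ bits, with $1$ standing for the sign $-1$, and append $D/q$ copies of the bits of $\alpha$. Multiply by $\kappa=(2D)^{-1/2}$. This gives a vector $x_{b,\alpha}$ with at most $2D$ coordinates and norm at most one. Fix $(i,t)$. Join each set of $\Pi_i$ with the bits that define $\chi_t$, using a different copy of the seed for each set. We obtain $D/q$ disjoint sets $E$, each of size at most $2q$. The number $n_E$ of ones in $E$ satisfies $(-1)^{n_E}=b_i\chi_t(\alpha)$.

Let $\omega_0=1$ and $\omega_j=2(-1)^j$ for $j\ge1$. For integers $0\le n\le2q$, the sum $\sum_{j=0}^{2q-1}\omega_j\sigma(n-j)$ equals $n\bmod2$. Define
\[
G_{it}(x)=\sum_E\sum_{j=0}^{2q-1}\frac{\kappa\,\omega_j}{2}\ \sigma\Big(\frac1{2q}\sum_{u\in E}x_u-\frac{\kappa j}{2q}\Big).
\]
This is a ReLU layer of width $2D$ with nonpositive biases. Its output weights have Euclidean norm at most one. Its input matrix is block diagonal, and each block has entries $1/(2q)$ and size at most $2q\times2q$. So $R=1$, and the dimension used is at most $2D+1\le d$. We have
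\[
G_{it}(x_{b,\alpha})=\frac Dq\cdot\frac{\kappa^2}{4q}\cdot\frac{1-b_i\chi_t(\alpha)}2=\frac{1-b_i\chi_t(\alpha)}{16q^2}.
\]
Lemma \ref{lem:eps} applies with $x=x_{-b,\alpha}$, $x'=x_{b,\alpha}$ and $\gamma=1/(16q^2)$. Since $\gamma/\sqrt{12s}>\eps$, we get $\Krelu(d,\eps)>ms/2\ge\eps^{-2}d^{1-3/A}$ for large $d$.
\end{proof}

\noindent\emph{Remark.} Consider a binary linear code of length $D$ for $m$ bits that is locally decodable from a constant fraction of errors with constantly many queries. Each message bit is then the parity of each of $\Omega(D)$ disjoint sets of bounded size \cite{kt,yekhanin}. The parity layers above, without the seed, output a fixed positive multiple of that bit. As in Step 4, this gives $\Krelu(D+1,\eps_0)\ge m/2$ for a constant $\eps_0>0$. This is the implication stated in Section 4.

\subsection{Optimality of the method}

We use the sharp form of Elton's theorem due to Mendelson and Vershynin \cite{mv}. Suppose that $f_1,\dots,f_n$ lie in the unit ball of a real normed space and $\E\|\sum_jr_jf_j\|\ge\delta n$. Then there is a set $I$ with $|I|\ge c\delta^2n$ such that $\|\sum_{j\in I}\Delta_jf_j\|\ge c\delta\sum_{j\in I}|\Delta_j|$ for all real $\Delta_j$.

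\begin{proof}[Proof of Theorem \ref{thm:opt}]
Let $0<\delta\le1$, and let $F_1,\dots,F_n$ be ReLU layers with $\E\sup_{|x|\le\rho}|\sum_jr_jF_j(x)|\ge\delta n$. By homogeneity of $\sigma$, the maps $G_j(x)=F_j(\rho x)/\rho$ are ReLU layers with the same $R$. Apply Elton's theorem to $(\rho/\lambda)G_j$ in the supremum norm on the unit ball, and form the network \eqref{eq:add} in dimension $2d$ from the maps $G_j$ with $j\in I$. Deleting at least half of its layers causes error greater than $c_1\delta$ under every rescaling, where $c_1>0$ depends only on $R$. Hence $c\delta^2n\le|I|\le2K$, where $K=\Krelu(2d,c_1\delta)$.

The expected supremum is always at most $\lambda n$. So we may take $\omega(n)=\delta n+C\delta^{-2}K$ in \eqref{eq:windows}, and Lemma \ref{lem:red} gives
\[
\E\|\Phi-\widehat\Phi\|_\infty\le C\Big(\delta+\frac{K}{\delta^3k}\Big).
\]
Take $\delta$ to be a small constant multiple of $\eps$.
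\end{proof}

\end{document}
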